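\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SEQ}{\mathrm{SEQ}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Half-Efficient Auctions]{Half-Efficient Auctions for Independent Substitutes With Single-Crossing Common Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that each buyer observes one signal for each good, and that the value of a good depends on all the signals observed for it. In general no auction is then efficient, although Ciupan constructs one for a class of linear, separable valuations. We ask how much can be achieved without linearity or separability. We assume single crossing for each good, gross substitutes bundle values in which the values of the goods enter additively (unit demand is an example), and a known prior under which signals are independent across goods. Signals may be arbitrarily correlated across buyers. We construct a deterministic auction that obtains half of the efficient expected surplus in ex post equilibrium, for any numbers of buyers and goods. No auction guarantees more than one half on this class, and no positive constant is possible without substitutes or without independence. If buyers have unit demand and the seller does not value the goods, one sample of the values can replace the prior, with a guarantee of $1/12$.
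\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\dots,n\}$ be the buyers and $M=\{1,\dots,m\}$ the goods. For each good $K$, buyer $i$ privately observes a signal $s_{iK}\in\mathcal S_{iK}\subseteq\R$. We write $s_K=(s_{1K},\dots,s_{nK})$ for the signals about good $K$, $s_{-iK}$ for this vector without its $i$th entry, and $s$ for the whole profile. Good $K$ is worth $v_{iK}(s_K)\ge0$ to buyer $i$. The seller, called agent $0$, observes nothing, and good $K$ is worth $v_{0K}(s_K)\geq 0$ to the seller. The usual case is $v_{0K}=0$. Signal spaces and valuation functions are Borel, and probability spaces are complete.

Buyer $i$ values a set $S\subseteq M$ at
\begin{equation}\label{eq:V}
V_i(S,s)=h_i(S)+\sum_{K\in S}v_{iK}(s_K),
\end{equation}
where $h_i:2^M\to\R\cup\{-\infty\}$ is a known function with $h_i(\emptyset)=0$. Utility is value minus payment. We abbreviate $S\cup\{K\}$ and $S\setminus\{K\}$ to $S+K$ and $S-K$. For a vector $x$ we put $x(S)=\sum_{K\in S}x_K$.

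\emph{Example 1.} Firms compete for spectrum licenses, and each firm can use only one. Thus $h_i(S)=0$ if $|S|\le1$ and $h_i(S)=-\infty$ otherwise. We call this \emph{unit demand}. If a license is especially valuable when every firm's survey of it is favorable, we might have $v_{iK}(s_K)=s_{iK}+\prod_{j\in N}s_{jK}$ with nonnegative signals. These valuations are neither separable nor submodular in the signals.

\emph{Example 2.} Firms compete for drilling tracts, and operating $k$ tracts costs firm $i$ an amount $c_i(k)$, where $c_i$ is convex and $c_i(0)=0$. Then $h_i(S)=-c_i(|S|)$. The firms' tests of one tract are correlated, while tests of distant tracts are independent.

An \emph{allocation} is a list of disjoint sets $S_1,\dots,S_n$ with every $h_i(S_i)$ finite. The seller keeps the other goods. Put $g_{iK}=v_{iK}-v_{0K}$. The \emph{surplus} of the allocation is
\[
\sum_{i\in N}\Big(h_i(S_i)+\sum_{K\in S_i}g_{iK}(s_K)\Big).
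\]
This is total welfare when the seller's values are zero. In general, an auction that obtains a given fraction of the efficient surplus obtains at least that fraction of the efficient total welfare. We denote by $\OPT$ the expectation of the maximal surplus.

An auction maps reported signals to an allocation and payments, possibly at random. It is \emph{truthful} if, at every profile $s$, each buyer maximizes her expected utility by reporting her true signals when the others do so. By the revelation principle, this covers every ex post equilibrium of every auction format. A truthful auction is \emph{individually rational} if these utilities are nonnegative at every profile.

We use three assumptions.
\begin{enumerate}
\item[(A)] \emph{Single crossing.} For all $i\in N$, $j\in N\cup\{0\}$ and $K\in M$, the functions $v_{iK}$ and $v_{iK}-v_{jK}$ are nondecreasing in $s_{iK}$.
\item[(B)] \emph{Gross substitutes.} For each $h=h_i$, all $S,T\subseteq M$ and all $K\in S\setminus T$, the sum $h(S)+h(T)$ is at most $h(S-K)+h(T+K)$, or is at most $h(S-K+L)+h(T+K-L)$ for some $L\in T\setminus S$.
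\item[(C)] \emph{Independent goods.} The random vectors $s_K$, $K\in M$, are independent, and all values $v_{iK}(s_K)$ have finite expectation.
\end{enumerate}
Condition (B) is the exchange form of the Kelso--Crawford condition \cite{FY}. It holds in both examples, and whenever $h_i$ is $0$ on the independent sets of a matroid and $-\infty$ elsewhere. Condition (C) allows any correlation among the signals about one good.

Ciupan \cite{Ciupan} gives efficient auctions for unit-demand buyers with certain linear, separable valuations when $n\ge m$. He closes by asking about nonlinear valuations and about markets with more goods than buyers. Full efficiency cannot survive in this generality, so the question is how much of it does. Under (A)--(C), with a known prior, the best possible guarantee is exactly one half. A deterministic truthful auction always obtains $\OPT/2$ (Theorem \ref{thm:main}). No truthful auction guarantees more, even for unit demand and zero seller values (Theorem \ref{thm:tight}).

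Section 2 recalls the case of one good and discusses earlier work. Section 3 proves the impossibility results and then constructs the auction. Section 4 replaces the prior by a single sample, for unit demand and zero seller values, at the cost of a smaller constant.

\section{Common values and one-dimensional signals}

With a single good, condition (A) makes an efficient auction possible \cite{Maskin,DM}. The good goes to the agent who values it most, and a winning buyer pays her value at the lowest signal with which she would still win. We isolate the two standard facts behind this. Fix a good $K$ and assume (A).

\begin{lemma}\label{lem:mono}
Take a finite ordered list of alternatives. Each names a holder $j\in N\cup\{0\}$ and a real constant $b$, and has score $g_{jK}(s_K)+b$. If the first alternative of maximal score has holder $i\in N$, this remains so when $s_{iK}$ increases.
\end{lemma}

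\begin{proof}
By (A), no score increases by more than the score of this alternative. So it remains maximal, and every alternative that was strictly worse remains strictly worse.
\end{proof}

\begin{lemma}\label{lem:price}
Let $O_{iK}$ be a set of vectors $s_K$ that is closed under increasing $s_{iK}$, and put
\begin{equation}\label{eq:price}
p_{iK}=\inf\{v_{iK}(z,s_{-iK}) : (z,s_{-iK})\in O_{iK}\},
\end{equation}
with $\inf\emptyset=\infty$. Then $v_{iK}(s_K)\ge p_{iK}$ if $s_K\in O_{iK}$, and $v_{iK}(s_K)\le p_{iK}$ otherwise.
\end{lemma}

\begin{proof}
The first claim is immediate. If $s_K\notin O_{iK}$, every $z$ in \eqref{eq:price} exceeds $s_{iK}$, and $v_{iK}$ is nondecreasing in that argument.
\end{proof}

With several goods a buyer also chooses between goods, and she may rank them differently from society. This is the source of the impossibility results for multidimensional signals \cite{Maskin,DM,JM,JMMZ}. Ciupan's valuations are ones for which the two rankings can be aligned.

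The closest approximation results are the following. Eden, Feldman, Fiat, Goldner and Karlin \cite{EFFGK} obtain a quarter of the optimal welfare in combinatorial auctions, for valuations that are separable and submodular in the signals. Their auction is randomized and needs neither a prior nor single crossing, so its assumptions are not comparable with ours. Eden, Feldman, Talgam-Cohen and Zviran \cite{EFTZ} study unit demand with one signal per good. They bound the inefficiency of simultaneous auctions when $n\ge m$, assuming submodularity, limited information asymmetry and bounded heterogeneity of the effect of each signal. We know of no earlier constant guarantee for unit-demand buyers whose valuation functions are restricted only by single crossing.

Our auction offers each good to at most one buyer, at the price \eqref{eq:price}. It then limits each buyer's choice so that even her socially worst choice is good on average. The second step is a prophet inequality. Such inequalities were used for multidimensional private values in \cite{CHMS}, for delegated choice in \cite{KK}, and for buyers with interdependent values who arrive over time in \cite{MMR}. Here the goods play the role of the arrivals.

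\section{Common values and multidimensional signals}

\subsection{No auction guarantees more than one half}

The results of this subsection apply to randomized auctions and do not use individual rationality. We first show that incentive constraints can be as costly as having to decide on each good before seeing the next one.

Let $\mathcal I\subseteq 2^M$ be nonempty and closed under taking subsets. Let $Y=(Y_1,\dots,Y_m)$ be a nonnegative random vector with finite support. Consider rules that map $Y$ to a lottery over $\mathcal I$, and let $x_K$ be the probability that the chosen set contains $K$. Call a rule \emph{sequential} if each $x_K$ depends only on $Y_1,\dots,Y_K$. Let $\SEQ$ be the maximum of $\E\sum_Kx_KY_K$ over sequential rules.

\begin{lemma}\label{lem:seq}
Let there be one buyer, with $h_1=0$ on $\mathcal I$ and $h_1=-\infty$ elsewhere. For every $\varepsilon>0$ there are a prior and increasing valuations satisfying \textup{(A)} such that $(g_{1K})_{K\in M}$ has the law of $Y$, and every truthful auction has expected surplus at most $\SEQ+\varepsilon$. If the $Y_K$ are independent, so are the signals.
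\end{lemma}

\begin{proof}
Let each signal space be $[0,1]$. Choose a smooth nondecreasing function $g_K$ that takes each possible value of $Y_K$ on an interval of positive length. Given $Y$, draw the $s_K$ independently and uniformly from the corresponding intervals. The prior has a bounded density, and $g_K(s_K)=Y_K$. Put
\[
\lambda_K=\Lambda^{m+1-K},\qquad v_{1K}=\lambda_K(1+s_K),\qquad v_{0K}=v_{1K}-g_K(s_K).
\]
For large $\Lambda$ these valuations are positive and increasing, and they satisfy (A).

In a truthful auction the buyer's utility $U(s)$ is a maximum of affine functions of $s$ with bounded slopes. So $U$ is Lipschitz, and $\partial_KU=\lambda_Kx_K$ almost everywhere, where $x_K(s)$ is the probability of receiving $K$. For every smooth $\varphi$ with compact support in $(0,1)^m$ we get
\[
\lambda_K\int x_K\,\partial_L\varphi=-\int U\,\partial_K\partial_L\varphi=\lambda_L\int x_L\,\partial_K\varphi .
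\]
This is the integrability condition of \cite{JM}. For $L>K$ it gives
\begin{equation}\label{eq:curl}
\Big|\int x_K\,\partial_L\varphi\Big|\le\frac1\Lambda\int|\partial_K\varphi| .
\end{equation}

Suppose that surplus above $\SEQ+\varepsilon$ is attainable along a sequence $\Lambda\to\infty$. Pass to a subsequence on which the probability of each set in $\mathcal I$ converges weak-$*$ in $L^\infty([0,1]^m)$. The limit is again a lottery at almost every $s$. Its expected surplus is at least $\SEQ+\varepsilon$, because the prior and the $g_K$ do not depend on $\Lambda$.

By \eqref{eq:curl}, the limit satisfies $\partial_Lx_K=0$ in the sense of distributions for all $L>K$. Hence $x_K$ agrees almost everywhere with a function of $s_1,\dots,s_K$. Taking the conditional expectation of the lottery given $Y$ produces a sequential rule with the same value, a contradiction.
\end{proof}

We now apply the lemma to standard examples from optimal stopping.

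\begin{theorem}\label{thm:necessary}
Let $\varepsilon>0$. There are environments with one buyer and increasing valuations, the seller's being nonzero, in which every truthful auction obtains at most:
\begin{enumerate}
\item $(\frac12+\varepsilon)\OPT$, with unit demand, two goods, and \textup{(A)--(C)};
\item $(\frac1m+\varepsilon)\OPT$, with unit demand, any given $m$, and \textup{(A), (B)};
\item $\varepsilon\,\OPT$, with \textup{(A), (C)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H>1$, and let $Z\in\{1,\dots,m\}$ satisfy $\Pr(Z\ge K)=H^{1-K}$. The variables $Y_K=H^{K-1}\mathbf 1[Z\ge K]$ form a martingale. Under unit demand a sequential rule therefore has
\[
\E\sum_Kx_KY_K=\E\Big[Y_m\sum_Kx_K\Big]\le1,
\]
while $\OPT=\E H^{Z-1}=1+(m-1)(1-1/H)$. Taking $H$ large proves (2). For $m=2$ the variables are independent, since $Y_1=1$, and this proves (1).

For (3) we use an example of the kind given in \cite{BIK}. Take $k^k$ disjoint blocks of $k$ goods, and let $\mathcal I$ consist of the sets contained in a block. Let the $Y_K$ be independent, equal to $1$ with probability $1/k$ and to $0$ otherwise. With probability at least $1-1/e$ some block consists of ones, so $\OPT\ge(1-1/e)k$.

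Fix a sequential rule and a block, and relabel the goods of the block $1,\dots,k$ in order. Put $z_0=0$ and $z_j=\max_{l\le j}x_l$. Then
\[
\sum_{j}x_jY_j\le\sum_j(z_j-z_{j-1})\Big(1+\sum_{l>j}Y_l\Big).
\]
The increment $z_j-z_{j-1}$ is independent of the later $Y_l$, so the block contributes at most $2\E z_k$ in expectation. The numbers $z_k$ of the different blocks sum to at most $1$, because the chosen set meets at most one block. Hence $\SEQ\le2$, and we take $k$ large.
\end{proof}

With one buyer, Bayesian and ex post incentive constraints coincide, so these bounds also hold for Bayesian implementation. Parts (2) and (3) show that neither (C) nor (B) can be dropped. Nor can (A): without it a factor $n$ can be lost with a single good and a known prior \cite{EFFG}.

The examples above use the seller's values. The next one shows that one half is also the limit in the setting of \cite{Ciupan}, where the objective is the buyers' welfare.

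\begin{theorem}\label{thm:tight}
For every $\varepsilon>0$ there is an environment satisfying \textup{(A)--(C)}, with unit demand, zero seller values and $n\ge m$, in which every truthful auction has expected welfare at most $(\frac12+\varepsilon)\OPT$.
\end{theorem}

\begin{proof}
We may ignore the condition $n\ge m$, since buyers with zero values and constant signals can be added at the end. Let $H\ge2$ be an integer, $n=H^4$ and $\eta=H^{-2}$.

Each buyer $i$ has a \emph{personal good}. Her signal $\alpha_i$ about it is uniform on $\{1,\dots,H\}$, and her value for it is $1+\eta\alpha_i$. The other buyers have a constant signal and value $0$ for it.

There are also $nH^2$ \emph{shared goods}, with signals in $\{0,1,2\}$ and
\[
v_{iK}(s_K)=\begin{cases}H&\text{if } s_{iK}=2\text{ or }s_K=(1,\dots,1),\\ 0&\text{otherwise.}\end{cases}
\]
Raising $s_{iK}$ from $0$ to $1$ either changes nothing or raises every value by $H$. Raising it from $1$ to $2$ does not lower $v_{iK}$ and does not raise any other value. So (A) holds. For each shared good, one buyer is drawn uniformly. Her signal is $2$ with probability $H^{-3}$ and $0$ otherwise, and all other buyers have signal $1$. Goods are independent.

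A given buyer has signal $2$ on some shared good with probability at least $1-e^{-1/H}\ge H^{-1}-\frac12H^{-2}$. Give her such a good if there is one, and her personal good otherwise. This shows that
\begin{equation}\label{eq:optlower}
\OPT\ge n(2-2/H).
\end{equation}

Now fix a truthful auction. Let $y_i$ and $x_{iK}$ be the probabilities that buyer $i$ receives her personal good and the shared good $K$, and let $U_i$ be her truthful utility. Fix $i$ and $K$, and let $\omega$ list the signals about all goods other than $K$. Write $(b,\omega)$ for the profile in which $s_{iK}=b$ and the other signals about $K$ equal $1$. If $\alpha_i\ge2$, let $\omega'$ be $\omega$ with $\alpha_i$ lowered by one. Four incentive constraints of buyer $i$ give
\begin{align*}
U_i(0,\omega)&\ge U_i(0,\omega')+\eta\,y_i(0,\omega'),\\
U_i(2,\omega)&\ge U_i(0,\omega),\\
U_i(1,\omega')&\ge U_i(2,\omega)-\eta\,y_i(2,\omega),\\
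U_i(0,\omega')&\ge U_i(1,\omega')-H\,x_{iK}(1,\omega').
\end{align*}
The third uses the fact that she values $K$ at $H$ both for $b=1$ and for $b=2$. Adding the four and using $x_{iK}+y_i\le1$, we obtain
\[
x_{iK}(2,\omega)\le 1-y_i(0,\omega')+H^3x_{iK}(1,\omega').
\]
Since $\alpha_i$ is uniform and the right side is nonnegative, averaging over $\omega$ gives
\begin{equation}\label{eq:three}
\E\,x_{iK}(2,\omega)\le\frac1H+\E[1-y_i(0,\omega)]+H^3\,\E\,x_{iK}(1,\omega).
\end{equation}

The expected welfare from shared goods is $\frac1{nH^2}\sum_{i,K}\E\,x_{iK}(2,\omega)$. The first term of \eqref{eq:three} contributes $n/H$ to this. The profile $(1,\omega)$ is the same for every $i$, so $\sum_ix_{iK}(1,\omega)\le1$, and the third term contributes at most $H^3=n/H$.

For the second term, let $Z_i$ count the shared goods on which $i$ has signal $0$. It is binomial with mean $z=H^2(1-H^{-3})\ge H^2/4$, and
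\[
\frac1{nH^2}\sum_K\E[1-y_i(0,\omega)]=\E\Big[\frac{Z_i}{z}\big(1-y_i(s)\big)\Big]\le 1-\E\,y_i(s)+\frac2H,
\]
because $\E|Z_i/z-1|\le z^{-1/2}$.

Finally, personal goods yield at most $\sum_i\E\,y_i(s)+n/H$. Total expected welfare is therefore at most $n(1+5/H)$. Compare this with \eqref{eq:optlower} and take $H$ large.
\end{proof}

\subsection{Restricting the choice of one buyer}

Let $h$ satisfy (B), with $h(\emptyset)=0$. Adding an additive function to $h$ preserves (B). Taking $T\subseteq S-K$ in (B) shows that the sets with finite value are closed under taking subsets, and that $h$ is submodular on them. We also use two known consequences of (B) \cite{MS}:
\begin{enumerate}
\item[(B1)] If $|S|<|T|$, then $h(S)+h(T)\le h(S+L)+h(T-L)$ for some $L\in T\setminus S$.
\item[(B2)] If $|S|=|T|$ and $K\in S\setminus T$, then $h(S)+h(T)\le h(S-K+L)+h(T+K-L)$ for some $L\in T\setminus S$.
\end{enumerate}

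We identify a matroid with its family $\mathcal F$ of independent sets. A \emph{basis} of $A\subseteq M$ is a maximal subset of $A$ in $\mathcal F$, and $\spn A$ is the set of elements whose addition does not increase the rank of $A$. For $\tau\in\R^M$ put
\[
h^*(\tau)=\max_{S\subseteq M}\big(h(S)+\tau(S)\big).
\]

\begin{lemma}\label{lem:prophet}
Let $h$ satisfy \textup{(B)}, vanish at $\emptyset$ and be finite on singletons. Let $X_K$, $K\in M$, be independent variables in $[-\infty,\infty)$ with $\E X_K^+<\infty$ and $\Pr(X_K>-\infty)>0$. There are a vector $\tau\in\R^M$ and a matroid $\mathcal F$ on $M$ such that $h(S)+\tau(S)$ is finite and nondecreasing in $S\in\mathcal F$ and, for $A=\{K:X_K\ge\tau_K\}$,
\[
\E\min_{S\text{ basis of }A}\big(h(S)+X(S)\big)\ \ge\ \frac12\Big(h^*(\tau)+\sum_K\E(X_K-\tau_K)^+\Big).
\]
\end{lemma}

The case where $h$ only expresses a matroid constraint is essentially known. Kalantarzadeh and Pashkovich \cite{KP} obtain one half with fixed thresholds and a stricter matroid. Abdi, Banihashem, Hajiaghayi and Mittal \cite{ABHM} obtain it against the worst basis, and Step 4 below is the same kind of argument as theirs. A related fixed point between thresholds and surpluses appears in \cite{MNV}. These works decompose the matroid into blocks. To treat all gross substitutes we use a potential function instead.

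\begin{proof}
We may assume that $M$ is nonempty.

\emph{Step 1: the thresholds.} Let $a_K(z)=\E(X_K-z)^+$. This function is continuous and nonincreasing, and it tends to $\infty$ as $z\to-\infty$. With $\mathbf 1$ the all-ones vector, define
\[
\Psi(\tau)=\int_0^\infty h^*(\tau-t\mathbf 1)\,dt-\sum_K\int_0^{\tau_K}a_K(z)\,dz .
\]
The first integrand vanishes for large $t$, locally uniformly in $\tau$, so $\Psi$ is continuous. That integrand is at least $(h(\{K\})+\tau_K-t)^+$ for every $K$. Hence
\[
\Psi(\tau)\ge\sum_K\Big(\frac1{2m}\big((h(\{K\})+\tau_K)^+\big)^2-\int_0^{\tau_K}a_K(z)\,dz\Big).
\]
Each summand tends to $\infty$ as $\tau_K\to\pm\infty$, so $\Psi$ has a minimizer $\tau$. From now on write $a_K=a_K(\tau_K)$ and $f(S)=h(S)+\tau(S)$.

The derivative of $\Psi$ at $\tau$ in the direction $\mathbf 1$ exists and equals $h^*(\tau)-a(M)$. Therefore
\begin{equation}\label{eq:balance}
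a(M)=h^*(\tau).
\end{equation}
Let $D(t)$ be the family of sets $T$ that maximize $f(T)-t|T|$. For $F\subseteq M$, the right derivative of $\Psi$ in the direction of the indicator vector of $F$ is nonnegative. By dominated convergence, this says that
\begin{equation}\label{eq:foc}
a(F)\le\int_0^\infty\max_{T\in D(t)}|T\cap F|\,dt .
\end{equation}

\emph{Step 2: the matroid.} Let $r$ be the least size of a maximizer of $f$. For $0\le k\le r$, let $f_k$ be the maximum of $f$ over sets of size $k$, which is finite, and let $\mathcal B_k$ be the family of $k$-sets that attain it. By (B2), $\mathcal B_r$ is the family of bases of a matroid $\mathcal F$. If $K\in S\subseteq B\in\mathcal B_r$, submodularity gives
\[
f(S)-f(S-K)\ge f(B)-f(B-K)\ge0 .
\]
So $f$ is finite and nondecreasing on $\mathcal F$.

Put $\Delta_k=f_k-f_{k-1}$. By (B1) we have $f_{k-1}+f_{k+1}\le2f_k$, so $\Delta_1\ge\dots\ge\Delta_r>0$. Consequently, for $t>0$ different from every $\Delta_k$, we have $D(t)=\mathcal B_{k(t)}$, where $k(t)$ is the number of indices with $\Delta_k>t$.

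\emph{Step 3: if $S$ is a basis of a set $F$, then $a(F)\le f(S)$.} Extend $S$ to a set $T_r\in\mathcal B_r$. Then $T_r\cap F=S$, and $T_r$ maximizes $|T\cap F|$ over $\mathcal B_r$. We construct a chain $T_r\supset T_{r-1}\supset\dots\supset T_0=\emptyset$ in which each $T_k$ maximizes $|T\cap F|$ over $\mathcal B_k$.

Given $T_k$, let $T'$ maximize $|T\cap F|$ over $\mathcal B_{k-1}$. By (B1) there is $L_k\in T_k\setminus T'$ with
\[
f(T'+L_k)+f(T_k-L_k)\ge f_k+f_{k-1}.
\]
Thus $T'+L_k\in\mathcal B_k$ and $T_k-L_k\in\mathcal B_{k-1}$. The sizes of their intersections with $F$ have the same sum as those of $T_k$ and $T'$, so both new sets are maximizers too. Put $T_{k-1}=T_k-L_k$.

The good $L_k$ lies in $T_{k(t)}$ exactly when $t<\Delta_k$, and it lies in $F$ exactly when it lies in $S$. So \eqref{eq:foc} and submodularity give
\begin{align*}
a(F)\le\sum_{k:L_k\in S}\Delta_k&=\sum_{k:L_k\in S}\big(f(T_k)-f(T_{k-1})\big)\\
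&\le\sum_{k:L_k\in S}\big(f(T_k\cap S)-f(T_{k-1}\cap S)\big)=f(S).
\end{align*}

\emph{Step 4: the expectation.} Let $S$ be any basis of $A$. It is also a basis of $\spn A$. Let $I_K$ be the indicator of the event $K\in\spn(A-K)$. If $K\in A$ and $I_K=0$, then $K$ belongs to every basis of $A$. Together with Step 3, this gives
\begin{align*}
h(S)+X(S)&=f(S)+\sum_{K\in S}(X_K-\tau_K)\\
&\ge\sum_Ka_KI_K+\sum_K(X_K-\tau_K)^+(1-I_K).
\end{align*}
The last expression does not depend on $S$. Since $I_K$ is independent of $X_K$, its expectation is $a(M)$. By \eqref{eq:balance}, this equals $\frac12(h^*(\tau)+a(M))$.
\end{proof}

\subsection{There are any numbers of buyers and goods}

Assume (A)--(C), and assume that the designer knows the valuation functions and the prior. Order the allocations once and for all, and let $(S_1^*(s),\dots,S_n^*(s))$ be the first one that maximizes surplus at $s$.

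Before the auction, the designer draws for each good $K$ a separate, independent profile $\tilde s^K$ from the prior. The \emph{candidate} $c_K(s_K)\in N\cup\{0\}$ is the agent who holds $K$ under $S^*$ when the signals about $K$ are $s_K$ and the signals about the other goods are taken from $\tilde s^K$. This sampling device comes from online matching \cite{KRTV,EFGT}. Put
\[
X_{iK}=\begin{cases}g_{iK}(s_K)&\text{if }c_K(s_K)=i,\\-\infty&\text{otherwise.}\end{cases}
\]
For each buyer $i$ these variables are independent, because the pairs $(s_K,\tilde s^K)$ are.

Let $M_i$ be the set of goods with $\Pr(X_{iK}>-\infty)>0$. Each of them lies in a set on which $h_i$ is finite, so $h_i$ is finite on the singletons of $M_i$. Apply Lemma \ref{lem:prophet} to $h_i$ and $(X_{iK})$ on the ground set $M_i$. We obtain reserves $\tau_i=(\tau_{iK})$ and a matroid $\mathcal F_i$, which depend only on the laws of the $X_{iK}$. Define
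\[
O_{iK}=\{s_K: c_K(s_K)=i\text{ and }g_{iK}(s_K)\ge\tau_{iK}\}
\]
for $K\in M_i$, and $O_{iK}=\emptyset$ otherwise. The rules of \emph{Auction 1} are as follows.

\begin{enumerate}
\item \emph{Bidding.} Every buyer reports one signal for each good. Let $s$ be the reported profile, and compute the prices $p_{iK}$ from \eqref{eq:price}.
\item \emph{Allocation.} Buyer $i$ is offered the goods $A_i=\{K:s_K\in O_{iK}\}$. She receives a basis $S_i$ of $A_i$ in $\mathcal F_i$ that maximizes $\sum_{K\in S_i}(v_{iK}(s_K)-p_{iK})$, with ties broken in a fixed order.
\item \emph{Payment.} She pays $h_i(S_i)+\sum_{K\in S_i}p_{iK}$.
\end{enumerate}

Each good has one candidate, so the sets $A_i$ are disjoint and the allocation is well defined. Since $v_{iK}\ge g_{iK}$, we have $p_{iK}\ge\tau_{iK}$ for $K\in M_i$. By Lemma \ref{lem:prophet}, the payment is therefore nondecreasing in the bundle on $\mathcal F_i$, and in particular nonnegative.

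\begin{lemma}\label{lem:ic}
For every realization of the samples, Auction 1 is truthful and individually rational.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mono} and (A), each $O_{iK}$ is closed under increasing $s_{iK}$. Let $s$ be the true profile, let $A_i$ be the corresponding offer, and suppose that the buyers other than $i$ report truthfully. The prices $p_{iK}$ do not depend on the report of buyer $i$. Any report gives her some $S\in\mathcal F_i$ and the utility
\[
\sum_{K\in S}\big(v_{iK}(s_K)-p_{iK}\big).
\]
By Lemma \ref{lem:price}, the terms are nonnegative for $K\in A_i$ and nonpositive for $K\notin A_i$. So the sum does not decrease if we replace $S$ by a basis of $A_i$ containing $S\cap A_i$. The true report gives her the best basis of $A_i$, and its utility is nonnegative.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that valuations have the form \eqref{eq:V}, that \textup{(A)--(C)} hold, and that the designer knows the valuation functions and the prior. For all $n$ and $m$ there is a deterministic, truthful, individually rational auction with nonnegative payments whose expected surplus is at least $\OPT/2$.
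\end{theorem}

\begin{proof}
Under truthful reports $A_i=\{K\in M_i:X_{iK}\ge\tau_{iK}\}$, and $S_i$ is a basis of $A_i$. Take expectations over both signals and samples. Lemma \ref{lem:prophet} gives
\begin{equation}\label{eq:alg}
\E\Big[h_i(S_i)+\sum_{K\in S_i}g_{iK}\Big]\ge\frac12\Big(h_i^*(\tau_i)+\sum_{K\in M_i}\E(X_{iK}-\tau_{iK})^+\Big),
\end{equation}
where $h_i^*$ is computed on $M_i$.

By (C), the mixed profile that defines $c_K$ has the same law as $s$. Hence $S_i^*(s)\subseteq M_i$ almost surely, and for $K\in M_i$,
\[
\E(X_{iK}-\tau_{iK})^+=\E\big[(g_{iK}(s_K)-\tau_{iK})^+\,\mathbf 1[K\in S_i^*(s)]\big].
\]
Also, almost surely,
\[
h_i(S_i^*)+\sum_{K\in S_i^*}g_{iK}\le h_i^*(\tau_i)+\sum_{K\in S_i^*}(g_{iK}-\tau_{iK})^+ .
\]
So the right side of \eqref{eq:alg} is at least half of the contribution of buyer $i$ to $\OPT$. Summing over $i$, Auction 1 has expected surplus at least $\OPT/2$.

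Some realization of the samples does at least as well as the average. Fixing it gives a deterministic auction, to which Lemma \ref{lem:ic} applies.
\end{proof}

Let us see what this means in Example 1. Each license is sold through its own Dasgupta--Maskin auction, with fixed handicaps subtracted from the firms' values and with personal reserves. A firm that wins several licenses keeps the one it likes best and pays only for that one. The prior is used only to set the parameters, so a mistaken prior does not disturb incentives.

In \cite{Ciupan} a buyer may hold several goods and use the best one. Such free disposal changes none of our results. In Auction 1 payments are nondecreasing in the bundle, so buying $S$ and using $T\subseteq S$ is no better than buying $T$. For the impossibility results, modify any truthful auction so that it hands out only the goods that a truthful buyer would use. Truthful utilities are unchanged, deviations do not become more attractive, and surplus does not fall.

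\section{Common values and multidimensional signals with one sample for the auction designer}

In this section buyers have unit demand and the seller's values are zero. The designer does not know the prior. Instead, for each good $K$, the designer has one sample $\tilde v_K$ of the vector $v_K=(v_{1K},\dots,v_{nK})$. The samples are independent of each other and of the signals. As in \cite{AKW,KRTV}, we use a random part of the instance to decide about the rest.

Rank matchings of buyers to goods by total value, and break ties lexicographically by their incidence vectors. This is a total order, and it is compatible with adding incidence vectors. The \emph{best} matching is the highest one in this order. The rules of \emph{Auction 2} are as follows.

\begin{enumerate}
\item \emph{Bidding.} Every buyer reports one signal for each good.
\item \emph{Allocation.} Each good is withheld independently with probability $2/3$. Let $R$ be the set of withheld goods. For $K\notin R$ and $z\in\R^n$, take the best matching of $R+K$, using the sample values on $R$ and the values $z$ on $K$. Let $c_K(z)$ be the buyer matched to $K$, or $0$ if there is none. Put
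\[
X_{iK}=v_{iK}(s_K)\,\mathbf 1[c_K(v_K(s_K))=i],\qquad \tilde X_{iK}=\tilde v_{iK}\,\mathbf 1[c_K(\tilde v_K)=i].
\]
Ties among these numbers are broken by independent uniform labels drawn in advance. Good $K\notin R$ is offered to buyer $i$ if $c_K(v_K(s_K))=i$ and $X_{iK}$ exceeds every $\tilde X_{iL}$ with $L\notin R$. Let $O_{iK}$ be the set of $s_K$ for which this happens. A buyer with at least one offer receives an offered good that maximizes $v_{iK}(s_K)-p_{iK}$, where $p_{iK}$ is given by \eqref{eq:price}.
\item \emph{Payment.} A buyer $i$ who receives good $K$ pays $p_{iK}$. The other buyers pay nothing.
\end{enumerate}

All goods now share one sample, so we must check that they do not crowd onto a few buyers. Fix a matrix of values, and let $\mu(T)$ be the best matching of the goods in $T$. We write $iK$ for the edge between buyer $i$ and good $K$.

\begin{lemma}\label{lem:match}
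Let $K,L\in T$ be distinct. If $iK\in\mu(T-L)$ and $iL\in\mu(T-K)$, then $\mu(T)$ contains $iK$ or $iL$.
\end{lemma}

\begin{proof}
Both $\mu(T-L)-iK$ and $\mu(T-K)-iL$ are the best matching of the goods $T-K-L$ to the buyers $N-i$. Call this matching $\nu$. It covers none of $i$, $K$, $L$.

A path from $K$ to $L$ in the symmetric difference $\mu(T)\triangle\nu$ would begin and end with edges of $\mu(T)$. It would have odd length, which is impossible between two goods. So $K$ and $L$ lie in different components. By symmetry, assume that the component of $L$ does not contain $i$, and let $P$ be its edge set, possibly empty.

Then $\mu(T)\triangle P$ is a matching of $T-L$, and $(\nu\triangle P)+iK$ is a matching of $T$. They are no better than $\mu(T-L)$ and $\mu(T)$ respectively, and the two pairs have the same sum of incidence vectors. Hence they equal these matchings, and $iK\in\mu(T)$.
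\end{proof}

\begin{theorem}\label{thm:sample}
Assume \textup{(A)}, \textup{(C)}, unit demand and zero seller values. Auction 2 is truthful and individually rational for every realization of the samples and of its random choices. Its expected welfare is at least $\OPT/12$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:mono} and (A), each $O_{iK}$ is closed under increasing $s_{iK}$. So the proof of Lemma \ref{lem:ic} applies, with $\mathcal F_i$ the sets of size at most one.

We first show that the expected value received by buyer $i$ is at least
\[
\tfrac12\,\E\max_{K\notin R}X_{iK},
\]
where an empty maximum is $0$. This is the argument of Rubinstein, Wang and Weinberg \cite{RWW}. Condition on $R\ne M$ and on the samples of the goods in $R$. The variables $X_{iK}$, $\tilde X_{iK}$, $K\notin R$, are then independent, and the two members of each pair have the same law. Condition further on the unordered pairs, with their labels, and list all entries in decreasing order as $w_1\ge w_2\ge\cdots$. Let $J$ be the first position whose partner occurs earlier. The first $J-1$ entries are true values or samples according to independent fair coins, so
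\[
\E\max_{K\notin R}X_{iK}=\sum_{j<J}2^{-j}w_j+2^{-(J-1)}w_J .
\]
If the first $j$ entries are true values and the next is a sample, buyer $i$ receives value at least $w_j$. These events are disjoint. They have probability $2^{-j-1}$ for $j\le J-2$, and $2^{-(J-1)}$ for $j=J-1$. Since $w_{J-1}\ge w_J$, the claim follows.

It remains to prove that $\E\sum_i\max_{K\notin R}X_{iK}\ge\OPT/6$. Let $u$ be the matrix with sample values on $R$ and true values elsewhere. By (C), it has the law of the true matrix and is independent of $R$. Fix $u$, define $\mu$ from it, and let $W(T)$ be the value of $\mu(T)$. For $K\notin R$ we have $X_{iK}=u_{iK}\mathbf 1[iK\in\mu(R+K)]$. Moreover
\[
\max_{K\notin R}X_{iK}\ge\sum_{K\notin R}X_{iK}-\sum_{\{K,L\}\subseteq M\setminus R}\min(X_{iK},X_{iL}),
\]
where the last sum is over pairs of distinct goods.

Whenever $K\in T$, we have $\Pr(R=T-K)=\frac12\Pr(R=T)$. So the first sum, added over $i$, has expectation $\frac12\E W(R)$. In the same way the second has expectation
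\[
\frac14\,\E\sum_i\sum_{\{K,L\}\subseteq R}\min(u_{iK},u_{iL})\,\mathbf 1\big[iK\in\mu(R-L),\ iL\in\mu(R-K)\big].
\]
By Lemma \ref{lem:match}, a pair counted here for buyer $i$ contains her partner in $\mu(R)$, say $K$. Its other member is then her partner in $\mu(R-K)$. So each buyer has at most one such pair, and it contributes at most her value in $\mu(R)$. The displayed expression is therefore at most $\frac14\E W(R)$.

Restricting $\mu(M)$ to $R$ shows that $\E W(R)\ge\frac23W(M)$. Hence
\[
\E\sum_i\max_{K\notin R}X_{iK}\ge\frac14\,\E W(R)\ge\frac16\,W(M),
\]
and averaging over $u$ completes the proof.
\end{proof}

If $n\ge2$ and the valuation functions are common knowledge among the buyers, the designer need not know them either. In the spirit of the consistency check in \cite[Section 5]{Ciupan}, let each buyer also report all the valuation functions, and sell nothing unless the reports agree and satisfy (A). A buyer who alone misreports them obtains utility zero. By individual rationality, truthful reporting remains an ex post equilibrium.

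\section{Conclusion}

For independent goods, gross substitutes of the form \eqref{eq:V} and a known prior, single crossing alone suffices for half of the efficient surplus, and one half is the best possible guarantee. Linearity, separability and scarcity of goods are not needed for this.

Two questions remain open. Our tight examples use either a seller who values the goods, or values that can fall when a rival's signal rises. If the seller's values are zero and all valuations increase in all signals, Theorem \ref{thm:main} still applies, but we do not know whether one half is optimal. We also do not know the best guarantee with a single sample, or whether Theorem \ref{thm:sample} extends to all gross substitutes.

\begin{thebibliography}{99}

\bibitem{ABHM} H. Abdi, K. Banihashem, M. Hajiaghayi and D. Mittal, \emph{Optimal matroid prophets against almighty adversaries and delegation}, arXiv:2611.30933.

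\bibitem{AKW} P. Azar, R. Kleinberg and S. M. Weinberg, \emph{Prophet inequalities with limited information}, SODA 2014.

\bibitem{BIK} M. Babaioff, N. Immorlica and R. Kleinberg, \emph{Matroids, secretary problems, and online mechanisms}, SODA 2007.

\bibitem{CHMS} S. Chawla, J. Hartline, D. Malec and B. Sivan, \emph{Multi-parameter mechanism design and sequential posted pricing}, STOC 2010.

\bibitem{Ciupan} A. L. Ciupan, \emph{Efficient auctions with common values}, arXiv:1805.08568.

\bibitem{DM} P. Dasgupta and E. Maskin, \emph{Efficient auctions}, Quart. J. Econ. \textbf{115} (2000), 341--388.

\bibitem{EFFG} A. Eden, M. Feldman, A. Fiat and K. Goldner, \emph{Interdependent values without single-crossing}, arXiv:1806.03865.

\bibitem{EFFGK} A. Eden, M. Feldman, A. Fiat, K. Goldner and A. R. Karlin, \emph{Combinatorial auctions with interdependent valuations: SOS to the rescue}, arXiv:1903.08384.

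\bibitem{EFTZ} A. Eden, M. Feldman, I. Talgam-Cohen and O. Zviran, \emph{Price of anarchy of simple auctions with interdependent values}, arXiv:2011.00498.

\bibitem{EFGT} T. Ezra, M. Feldman, N. Gravin and Z. G. Tang, \emph{Online stochastic max-weight matching: prophet inequality for vertex and edge arrival models}, EC 2020.

\bibitem{FY} S. Fujishige and Z. Yang, \emph{A note on Kelso and Crawford's gross substitutes condition}, Math. Oper. Res. \textbf{28} (2003), 463--469.

\bibitem{JMMZ} P. Jehiel, M. Meyer-ter-Vehn, B. Moldovanu and W. R. Zame, \emph{The limits of ex post implementation}, Econometrica \textbf{74} (2006), 585--610.

\bibitem{JM} P. Jehiel and B. Moldovanu, \emph{Efficient design with interdependent valuations}, Econometrica \textbf{69} (2001), 1237--1259.

\bibitem{KP} S. Kalantarzadeh and K. Pashkovich, \emph{Simple and almost non-adaptive $\frac12$-approximation for matroid prophet inequalities}, arXiv:2607.20269.

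\bibitem{KRTV} T. Kesselheim, K. Radke, A. T\"onnis and B. V\"ocking, \emph{An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions}, ESA 2013.

\bibitem{KK} J. Kleinberg and R. Kleinberg, \emph{Delegated search approximates efficient search}, EC 2018.

\bibitem{MNV} C. MacRury, P. Nuti and J. Vondr\'ak, \emph{Prophet inequalities and online contention resolution for matchoids}, arXiv:2609.20939.

\bibitem{Maskin} E. Maskin, \emph{Auctions and privatization}, in Privatization (H. Siebert, ed.), 1992.

\bibitem{MMR} S. Mauras, D. Mohan and R. Reiffenh\"auser, \emph{Optimal stopping with interdependent values}, arXiv:2404.06293.

\bibitem{MS} K. Murota and A. Shioura, \emph{Simpler exchange axioms for M-concave functions on generalized polymatroids}, Jpn. J. Ind. Appl. Math. \textbf{35} (2018), 235--259.

\bibitem{RWW} A. Rubinstein, J. Z. Wang and S. M. Weinberg, \emph{Optimal single-choice prophet inequalities from samples}, ITCS 2020.

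\end{thebibliography}

\end{document}
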